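# A uniqueness threshold for the interior problem of the ADRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior problem for the approximate discrete Radon transform (ADRT) of $N\times N$ images, $N$ a power of two: recover the image on a square region from its sums over the digital lines that meet the region. Unlike its continuous counterpart, this problem has a unique solution without prior information, provided the region has side at least $3\sqrt{N\log_2N}+1$. Two quadrants that share a diagonal direction suffice. The order $\sqrt{N\log N}$ is sharp. For large $N$ and all but an arbitrarily small fraction of positions, uniqueness fails below a small constant multiple of it, even with all four quadrants. On a region of side $N^\alpha$, $0<\alpha<1/2$, at distance proportional to $N$ from the boundary, the image is determined up to a space of polynomials of dimension $((1-2\alpha)^2+o(1))\log_2^2N$.

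**AMS subject classifications.** 44A12, 65R32, 92C55, 15A03

## 1. Introduction

The Radon transform assigns to a function on the plane its integrals along lines, and it is the basic model of X-ray tomography [14]. Often only a small region of the object is of interest, and only the lines through that region are measured. The *interior problem* asks whether these measurements determine the function in the region.

For the continuous transform they do not. If the region lies in a disc strictly inside the permitted support, there are smooth functions that are not identically zero on the region but integrate to zero on every line meeting it [14, Ch. VI], [12]. See [4] for recent work on the role of the shapes involved. What can be computed locally is a filtered version of the function [2]. Uniqueness is restored by prior information, for instance that the function is known on a subregion [8], or that it is piecewise constant or piecewise polynomial [7, 18].

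The approximate discrete Radon transform (ADRT) of Götz and Druckmüller [3] and Brady [1] replaces straight lines by recursively defined digital lines. These fall into four quadrants according to their direction. Press [15] inverted the ADRT iteratively, and Rim [16] found an exact inverse that uses one quadrant. Li, Ren and Rim [10] used that inverse to characterize the range of a single quadrant. Later work has produced spectral decompositions of the levels of the transform [9] and explicit left inverses for noisy data [17]. All of these use every line of at least one quadrant. We know of no earlier study of the interior problem for the ADRT.

Our starting point is a computation in [10, §3.1]. In each column, the inverse of a single datum vanishes up to some height and is a polynomial from there on. A missing measurement should therefore corrupt a distant region only by a polynomial. The question is which polynomials actually occur.

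Consider an $N\times N$ image and a square region of side $2M+1$, and let $\log$ denote the logarithm to base two. We show that no ambiguity remains if
$$M\ge\tfrac32\sqrt{N\log N}.$$
At this size only $O(N^{3/2}\sqrt{\log N})$ lines meet the region, far too few to determine the whole image. Conversely, let $N$ be large and $M\le c\sqrt{N\log N}$. Then for most positions of the region there is an image that equals $1$ on it and has zero sum on every digital line meeting it. For $M\ge\log N$ and regions centered at distance proportional to $N$ from the boundary, we also determine the square root of the dimension of the ambiguity. It equals $\max\{0,\log(N/M^2)\}+O(\log\log N)$. These statements are collected in Theorem 4.7.

The uniqueness comes from the diagonal direction, where two quadrants meet. Nearly diagonal lines of one quadrant are made of exact diagonal segments that end at dyadic columns. In the other quadrant the segments end at dyadic rows. On certain diagonals the two kinds of segment coincide. If about $\log N$ such diagonals pass through the region, the polynomial ambiguity can be continued along them to the boundary of the image, where it must vanish. If there are substantially fewer, it can be cut off before it gets there.

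Two limitations should be noted. Our stability estimate has the constant $N^{O(\log N)}$, so we do not propose a method for noisy data. Also, at exceptional positions such as the middle of the image, we locate the threshold only between the orders $\sqrt N$ and $\sqrt{N\log N}$.

## 2. Digital lines and interior data

Let $N=2^n$ with $n\ge2$, let $[m]=\{0,\dots,m-1\}$, and let $\Omega=[N]^2$. The pixel $(i,j)$ lies in row $i$ and column $j$. An *image* is a real function on $\mathbb Z^2$ supported in $\Omega$. We write $j=\sum_aj_a2^a$ for the binary expansion and $\Delta$ for the forward difference. The space $\mathcal P_k$ consists of the polynomials in two variables that have degree less than $k$ in each variable.

**Definition 2.1.** Set $d_0(0,0)=0$. For $t,j\in[2^{m-1}]$ and $e,e'\in\{0,1\}$, set
$$d_m(2t+e,\;j+2^{m-1}e')=d_{m-1}(t,j)+e'(t+e).$$
The *single-quadrant ADRT* of $g:\mathbb Z\times[2^m]\to\mathbb R$ is
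$$R^m[g](h,s)=\sum_{j\in[2^m]}g(h+d_m(s,j),j),\qquad h\in\mathbb Z,\ s\in[2^m].$$

We abbreviate $d=d_n$. The closed form below is known; see [6], [10, §2] and [17, Lemma 2.1].

**Lemma 2.2.** *Let $\sigma_a=s_{n-1-a}$. Then*
$$d(s,j)=\sum_{a<n}j_ac_a(s),\qquad c_a(s)=\sigma_a+\sum_{a'<a}2^{a-1-a'}\sigma_{a'}=\lfloor2^{a-n}s+\tfrac12\rfloor.\tag{2.1}$$
*Moreover:*

1. *$d(s,0)=0$, $d(s,N-1)=s$, and $d(s,j+1)-d(s,j)\in\{0,1\}$;*
2. *$|d(s,j)-d(s,j')-(j-j')s/N|\le n/2$;*
3. *$d(N-1-s,j)=j-d(s,j)$ and $d(s,N-1-j)=s-d(s,j)$;*
4. *if $B=2^{n-\ell}$ and $s\in[2^\ell]$, then $d(s,j)=d_\ell(s,\lfloor j/B\rfloor)$.*

*Proof.* Formula (2.1) and item 1 follow by induction; the increment between the two halves is $(t+e)-t=e$. Item 2 follows from $|c_a(s)-2^{a-n}s|\le1/2$. For item 3, complement the digits of $s$, which replaces $c_a$ by $2^a-c_a$, or those of $j$. In item 4 the digits $\sigma_a$ with $a<n-\ell$ vanish. ∎

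### 2.1. The four quadrants and the ambiguity space

**Definition 2.3.** The quadrants $\mathcal H^\pm$ and $\mathcal V^\pm$ consist, respectively, of the digital lines
$$\{(h\pm d(s,j),j):j\in[N]\}\quad\text{and}\quad\{(i,h\pm d(s,i)):i\in[N]\},\qquad h\in\mathbb Z,\ s\in[N].$$
Lines of the first kind are *flat* and lines of the second kind are *steep*. In both cases we call $\tau=\pm s/N$ the *slope*.

The full ADRT records the sum of an image over each of these lines. Transposition exchanges $\mathcal H^\pm$ with $\mathcal V^\pm$. By Lemma 2.2(3), the reflection $j\mapsto N-1-j$ exchanges the signs $+$ and $-$.

Throughout, the region of interest is
$$Q=\{(i,j):|i-i_*|\le M,\ |j-j_*|\le M\}\subset\Omega,\qquad M\ge n,$$
with $M$ an integer. We put $u_*=i_*-j_*$. The distance from the center of $Q$ to the boundary is
$$\rho=\min\{i_*,\,j_*,\,N-1-i_*,\,N-1-j_*\}.$$

**Definition 2.4.** Let $\mathcal S$ be a set of quadrants. The *ambiguity space* $\mathcal A_{\mathcal S}(Q)$ consists of the restrictions $f|_Q$ of the images $f$ that have zero sum on every line of $\mathcal S$ meeting $Q$. We write $\mathcal A(Q)$ when $\mathcal S$ contains all four quadrants, and $\mathcal A^+(Q)$ when $\mathcal S=\{\mathcal H^+,\mathcal V^+\}$.

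The interior problem is uniquely solvable exactly when the ambiguity space is zero. Clearly $\mathcal A(Q)\subset\mathcal A^+(Q)$.

For an image $f$, let $\varepsilon(f)$ be the largest absolute value of its sums over the lines of $\mathcal H^+\cup\mathcal V^+$ that meet $Q$. The notation $X\lesssim Y$ means $X\le N^{Cn}Y$ with an absolute constant $C$.

### 2.2. Local inverse

The inverse of [16] involves $n$ cumulative sums. They cause the polynomial growth found in [10, §3.1], which corresponds to the pole discussed in [17, §3]. The next lemma is that inverse with the cumulative sums removed. What matters here is which lines appear in it.

**Lemma 2.5.** *Let $\kappa(s,j)$ be the number of $a\in[n]$ with $j_a=\sigma_a$. For every $g:\mathbb Z\times[N]\to\mathbb R$,*
$$\Delta_i^ng(i,j)=\sum_{s\in[N]}(-1)^{n-\kappa(s,j)}R^n[g]\big(i+\kappa(s,j)-d(s,j),\,s\big).$$
*Each line on the right passes through one of the pixels $(i,j),\dots,(i+n,j)$. The statement also holds for $n=0$ and $n=1$.*

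*Proof.* Column $j'$ contributes
$$\sum_s(-1)^{n-\kappa(s,j)}g\big(i+\kappa(s,j)+d(s,j')-d(s,j),\,j'\big)$$
to the right side. For $j'=j$ this is $\Delta_i^ng(i,j)$, because $\kappa$ takes the value $k$ exactly $\binom nk$ times.

For $j'\ne j$, let $a$ be the highest digit where $j$ and $j'$ differ. By (2.1), $d(s,j')-d(s,j)$ depends on $\sigma_a$ only through the term $(1-2j_a)\sigma_a$. The dependence of $\kappa$ on $\sigma_a$ is through $(2j_a-1)\sigma_a$. Flipping $\sigma_a$ therefore preserves the argument of $g$ and reverses the sign, so the contribution is zero.

Finally, the line indexed by $s$ contains $(i+\kappa(s,j),j)$. ∎

**Corollary 2.6.** *For every image $f$ there is $p\in\mathcal P_n$ with $\max_Q|f-p|\lesssim\varepsilon(f)$. In particular, $\mathcal A^+(Q)\subset\mathcal P_n|_Q$.*

*Proof.* By Lemma 2.5 and its transpose, all $n$th differences of $f$ along rows or columns within $Q$ are at most $N\varepsilon(f)$ in absolute value. Let $p$ interpolate $f$ on an $n\times n$ corner of $Q$. Sum the $n$th differences of $f-p$ repeatedly, first along the $n$ rows through that corner and then along all columns. ∎

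For example, the interior data together with the values on an $n\times n$ patch of $Q$ always determine $f|_Q$. This is a discrete counterpart of the result in [8].

## 3. Uniqueness

We first apply the local inverse to sums over diagonal segments. We then use the segments that the two quadrants have in common to continue the polynomial of Corollary 2.6 beyond $Q$.

### 3.1. Continuation lemma

Let $B=2^{n-\ell}$ and $L=2^\ell$, where $0\le\ell\le n$. The $J$th *block* is the set of columns $BJ+[B]$. For an image $f$ and integers $u,I,J$, define
$$F_B(u,J)=\sum_{j\in BJ+[B]}f(j+u,j),\qquad G(I,J)=\sum_{k\in[B]}f(BI+k,BJ+k).$$
Then $G(I,J)=F_B(B(I-J),J)$, and transposing $f$ transposes $G$.

**Lemma 3.1.** *For $J\in[L]$, the difference $\Delta_u^\ell F_B(u,J)$ is a signed sum of $L$ line sums from $\mathcal H^+$. Each of these lines has $i-j\in[u,u+\ell]$ on the $J$th block. Along each of them, $i-j$ changes between columns $j$ and $j'$ by at most*
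$$\min\{L-1,\ |j-j'|/B+n/2\}.$$

*Proof.* Let $s\in[L]$. By Lemma 2.2(3,4), the line of $\mathcal H^+$ with parameters $(h,N-1-s)$ has $i-j=h-d_\ell(s,J)$ on the $J$th block. Its sum is therefore $R^\ell[g](-h,s)$, where $g(v,J)=F_B(-v,J)$. Apply Lemma 2.5 to $g$ at $(-u-\ell,J)$, with $\ell$ in place of $n$. The last assertion follows from Lemma 2.2(1,2), since $s<L$ and $s/N<1/B$. ∎

Let $E$ be the diagonal difference, $EG(I,J)=G(I+1,J+1)-G(I,J)$. For $0<X\le\infty$, put
$$U=[u_*-2nB,\ u_*+2nB],$$
$$\Gamma=\{(I,J):B(I-J)\in U,\ |BI-i_*|\le X,\ |BJ-j_*|\le X\}.$$

**Lemma 3.2 (Continuation).** *Suppose that either $2nB+L\le2M$ or $2nB+X/B+n/2\le M$. Then:*

1. *$|\Delta_u^nF_B(u,J)|\le N\varepsilon(f)$ whenever $[u,u+n]\subset U$ and $|BJ-j_*|\le X$;*
2. *$|E^{2n-1}G(I,J)|\lesssim\varepsilon(f)$ whenever $(I,J)$ and $(I+2n-1,J+2n-1)$ lie in $\Gamma$.*

*Proof.* In item 1 we may assume $J\in[L]$, since otherwise $F_B(\cdot,J)=0$. Write $\Delta^n=\Delta^{n-\ell}\Delta^\ell$. By Lemma 3.1, the difference is a combination of line sums whose coefficients have total absolute value at most $N$. Each line has $i-j\in U$ on the $J$th block. It remains to check that each meets $Q$.

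Under the second hypothesis, the line has $|i-i_*|\le M$ in column $j_*$. Under the first, it has $|i-j-u_*|\le2M$ in every column. Its height is then at most $i_*+M$ in column $j_*-M$ and at least $i_*-M$ in column $j_*+M$. Since it rises in steps of $0$ or $1$, it meets $Q$. This proves item 1.

Let $T$ denote a unit shift. From $T^B-1=(1+T+\dots+T^{B-1})\Delta$ we obtain
$$|\Delta_I^nG|\le NB^n\varepsilon(f)$$
whenever the $n+1$ points involved lie in $\Gamma$. By transposition, the same bound holds for $\Delta_J^nG$.

Now $E=T_J\Delta_I+\Delta_J$, so
$$E^{2n-1}=\sum_{a=0}^{2n-1}\binom{2n-1}{a}T_J^a\Delta_I^a\Delta_J^{2n-1-a}.$$
Every term contains $\Delta_I^n$ or $\Delta_J^n$. At $(I,J)$, the terms involve only the points $(I+\alpha,J+\beta)$ with $0\le\alpha\le\beta\le2n-1$. If $B(I-J)\ge u_*$, all these points lie in $\Gamma$, and item 2 follows. If $B(I-J)<u_*$, use $E=T_I\Delta_J+\Delta_I$ instead. ∎

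For a polynomial $p$, we write
$$A_Bp(i,j)=\sum_{k\in[B]}p(i+k,j+k).$$
This operator maps $\mathcal P_n$ to itself.

### 3.2. Large regions

**Theorem 3.3.** *If $M\ge\frac32\sqrt{Nn}$, then $\mathcal A^+(Q)=\{0\}$. More precisely, there is an absolute constant $C$ such that every image satisfies*
$$\max_Q|f|\le N^{C\log N}\varepsilon(f).$$

*Proof.* Let $B$ be the largest power of two not exceeding $\sqrt{N/n}$. Then $B=t\sqrt{N/n}$ with $\frac12<t\le1$, and
$$2nB+L=(2t+t^{-1})\sqrt{Nn}\le3\sqrt{Nn}\le2M.$$
Thus Lemma 3.2 applies with $X=\infty$. On each diagonal of $\Gamma$, the function $G$ vanishes for $J\notin[L]$. Summing the bound on $E^{2n-1}G$ a total of $2n-1$ times, starting from negative $J$, gives
$$|G|\lesssim\varepsilon(f)\quad\text{on }\Gamma.$$

Choose $n$ consecutive values of $I$ with $|BI-i_*|\le nB/2$, and $n$ consecutive values of $J$ with $|BJ-j_*|\le nB/2$. The resulting $n^2$ pairs lie in $\Gamma$. Their segments lie in $Q$, because $nB/2+B\le nB\le M$. With $p$ as in Corollary 2.6, we get $|A_Bp(BI,BJ)|\lesssim\varepsilon(f)$ on this grid. Lagrange interpolation in each variable then gives $|A_Bp|\lesssim\varepsilon(f)$ on $[0,3N]^2$.

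It remains to invert $A_B$. With $E$ now acting in the variables $(i,j)$,
$$A_B=\sum_{k\in[B]}(1+E)^k=B\Big(1+\sum_{q\ge1}\alpha_qE^q\Big),\qquad0\le\alpha_q\le B^q.$$
The reciprocal of the series in parentheses has $q$th coefficient at most $(2B)^q$ in absolute value. Also, $E^{2n-1}=0$ on $\mathcal P_n$. Hence $|p|\lesssim\varepsilon(f)$ on $Q$, and the same bound follows for $f$. ∎

### 3.3. Small regions

For smaller $M$ the continuation need not reach the boundary. It still covers a distance of order $M^2/n$, which is enough to lower the degree of the ambiguity.

**Theorem 3.4.** *If $n\le M\le\frac32\sqrt{Nn}$, then $\mathcal A^+(Q)\subset\mathcal P_r|_Q$ for an integer $0\le r\le\log(512Nn^2/M^2)$.*

*Proof.* If $M<16n$, take $r=n$. Assume from now on that $M\ge16n$. Let $\varepsilon(f)=0$, and let $p\in\mathcal P_n$ agree with $f$ on $Q$. Let $B$ be the largest power of two not exceeding $M/(8n)$, and let $X=BM/4$. The second hypothesis of Lemma 3.2 holds, and $nB\le X/2$.

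Consider the pairs $(I,J)$ with
$$|B(I-J)-u_*|\le nB,\qquad|BJ-j_*|\le X/2.$$
They lie in $\Gamma$. Along each diagonal of this set, both $G(I,J)$ and $A_Bp(BI,BJ)$ are polynomials of degree at most $2n-2$. They agree when $|BJ-j_*|\le nB$, because those segments lie in $Q$. There are at least $2n$ such values of $J$, so the two functions agree on the whole set.

Now fix $J$ with $|BJ-j_*|\le X/2$. By Lemma 3.2(1), $F_B(\cdot,J)$ is a polynomial of degree less than $n$ on $U$. We have just identified it at $2n$ or more points. Therefore
$$F_B(u,J)=\sum_{j\in BJ+[B]}p(j+u,j)\qquad(u\in U).\tag{3.1}$$

Let $B'$ be the largest power of two not exceeding $X/(4n)$. The bounds on $M$ give
$$B\le B'\le N,\qquad B'>M^2/(512n^2).$$
Write $B'=2^{n-r}$. At least $n$ blocks of length $B'$ lie in the range $|j-j_*|\le X/2$. For each such block $J'$, summing (3.1) shows that $F_{B'}(u,J')$ is the sum of $p(j+u,j)$ over that block, for $u\in U$.

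Apply Lemma 3.1 with $B'$ in place of $B$. For $[u,u+r]\subset U$, the lines involved meet $Q$ in column $j_*$, because $2nB+X/B'+n/2\le M$. Hence $\Delta_u^rF_{B'}(u,J')=0$ for these $u$; this is also true, trivially, for blocks outside $[N]$. There are more than $n$ such values of $u$. So the sum of $p(j+u,j)$ over the block has degree less than $r$ as a polynomial in $u$.

Suppose that $p$ has degree $k\ge r$ in $i$, with leading coefficient $q(j)\not\equiv0$. Taking the coefficient of $u^k$ shows that $q$ sums to zero over each of $n$ disjoint blocks. Then $q$ has $n$ distinct real zeros, although its degree is less than $n$. This is a contradiction. The degree in $j$ is bounded by transposition. ∎

## 4. Non-uniqueness

We argue by duality, and study the combinations of lines through $Q$ that cancel outside $Q$. In this section pixels are written as $(y,x)$, where $y=i-i_*$ and $x=j-j_*$. We write $\mathbf 1$ for the constant function $1$ on $Q$.

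### 4.1. Relations

A *relation* is a linear combination $\Psi$ of indicator functions of lines meeting $Q$, with specified coefficients, that vanishes on $\Omega\setminus Q$. We write $\Psi=H+V$, where $H$ collects the flat lines and $V$ the steep ones.

**Lemma 4.1.** *A function $p$ on $Q$ lies in $\mathcal A_{\mathcal S}(Q)$ if and only if $\sum_Q\Psi p=0$ for every relation formed from lines of $\mathcal S$.*

*Proof.* Membership means that values on $\Omega\setminus Q$ can be chosen to cancel the line sums of $p$. This is a finite linear system, and the relations form the kernel of its transpose. ∎

Two facts will be used repeatedly. First, by Lemma 2.2(2) and $M\ge n$, a line of slope $\tau$ that meets $Q$ satisfies
$$|y-\tau x|\le3M\ \text{ if it is flat},\qquad|x-\tau y|\le3M\ \text{ if it is steep}.\tag{4.1}$$

Second, say that a function on $[N]$ has *binary degree* at most $k$ if it is a polynomial of degree at most $k$ in the binary digits of its argument. Along a steep line, both $x$ and $y$ are affine functions of the digits of $i$, by (2.1). So for any combination $V$ of steep lines and any polynomial $P$ of total degree at most $k$,
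$$i\mapsto\sum_xV(y,x)P(y,x)\quad\text{has binary degree at most }k.\tag{4.2}$$
In particular, $V$ has the same sum in every row $i\in[N]$. The transposed statements hold for flat lines. As in the theory of Reed–Muller codes [11], we exploit low binary degree through alternating sums over cubes of digits.

The next result shows that the choice of quadrants in Theorem 3.3 is forced, up to reflection.

**Proposition 4.2.** *Suppose that $\rho\ge10M$ and that $\mathcal S$ contains neither $\{\mathcal H^+,\mathcal V^+\}$ nor $\{\mathcal H^-,\mathcal V^-\}$. Then $\mathbf 1\in\mathcal A_{\mathcal S}(Q)$.*

*Proof.* A flat line and a steep line of $\mathcal S$ have slopes with $\tau\tau'\le0$. If both meet $Q$, then by (4.1) their common points lie in the box $|x|,|y|\le6M$. So for any relation, $H$ and $V$ vanish separately on the part of $\Omega$ outside that box.

In the columns $|x|\le7M$, the support of $H$ lies in $\Omega$. Thus $H$ has sum zero in the column $x=7M$, and hence in every column. Its sum over the box is therefore zero. The same holds for $V$, and Lemma 4.1 applies. ∎

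### 4.2. Splitting lemma

From now on all four quadrants are allowed. Let $D\ge24M$ be a power of two, and let $B\ge2$ be the largest power of two not exceeding $D/(12M)$. Put $\Lambda=\lfloor\rho/2\rfloor$ and assume $\Lambda\ge2D$. Define two boxes and two diagonal strips,
$$C=\{|x|,|y|<D\},\qquad Z=\{|x|,|y|<\Lambda\},\qquad S^{\pm1}=\{|y\mp x|\le3M\},$$
and put $S^0=\emptyset$.

By (2.1), a flat line makes the same step $e\in\{-1,0,1\}$ from every even column $j$ to the next column. We have $e=\pm1$ exactly when $\pm\tau\ge1/2$. Steep lines are classified in the same way. This splits a relation into three parts,
$$\Psi=\Psi^{1}+\Psi^0+\Psi^{-1},\qquad\Psi^e=H^e+V^e.$$

We call the diagonal $x-y=w$ *aligned* if $w\equiv u_*\pmod B$. Equivalently, $i\equiv j\pmod B$ on it.

**Lemma 4.3 (Splitting).** *Every relation has the following properties.*

1. *In the rows $|y|<\Lambda$, the function $V^e$ is supported in $C\cup S^e$. The same holds for $H^e$ in the columns $|x|<\Lambda$.*
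2. *Each $\Psi^e$ vanishes on $Z\setminus C$.*
3. *If the diagonal $w$ is not aligned, then $V^1(y,y+w)$ is constant for $D\le y<\Lambda$, and also for $-\Lambda<y\le-D$.*

*Proof.* By (4.1), $H$ is supported in $|y|\le|x|+3M$, and $V$ in $|x|\le|y|+3M$. In a column with $M<|x|\le\Lambda$, the support of $H$ lies in $\Omega\setminus Q$, where $H=-V$. In such a column $H$ is therefore supported in $S^1\cup S^{-1}$.

Suppose that a flat line meeting $Q$ passes through a point of $S^e$ with $e=\pm1$ and $|x|\ge D/2$. Then
$$|\tau-e|\le12M/D\le1/B.$$
So the line has sign $e$, and $N-1-s<N/B$. By Lemma 2.2(3,4), its step from column $j$ to column $j+1$ is $e$ unless $B$ divides $j+1$. For columns of $\Omega$ this gives
$$H(y+e,x+1)=H(y,x)\quad\text{if }(y,x)\in S^e,\quad|x|,|x+1|\ge D/2,\quad B\nmid j+1.\tag{4.3}$$
The transposed identity holds for $V$.

Take an even $j$ such that $|x|$ and $|x+1|$ both lie in $[D/2,\Lambda]$. The two strips are disjoint in these columns. Put
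$$Y^e(y)=(H^e-H1_{S^e})(y,x).$$
By (4.3) and the definition of $H^e$, the same expression at $(y,x+1)$ equals $Y^e(y-e)$. Hence
$$\sum_eY^e(y)=0,\qquad\sum_eY^e(y-e)=0.$$
Subtracting shows that $Y^{-1}(y+1)-Y^1(y)$ is independent of $y$. It has finite support, so it is zero.

By (4.1), the supports of $Y^1$ and $Y^{-1}$ lie on opposite sides of $y=0$, at distance at least $|x|/2-3M\ge3M$ from it. Thus $Y^1=Y^{-1}=0$, and then $Y^0=0$. We have proved
$$H^e=H1_{S^e}\quad\text{in all columns with }D/2<|x|<\Lambda.\tag{4.4}$$
In the columns $|x|\le D/2$, both sides of (4.4) are supported in $C$. The same argument applies to $V$. This proves item 1. It also gives $\Psi^e=\Psi1_{S^e}=0$ on $Z\setminus C$, which is item 2.

In item 3 we may assume $|w|\le3M$. At the points in question, $V^1=V=-H$. On a diagonal that is not aligned, $B$ cannot divide both $i+1$ and $j+1$. So at each step either (4.3) or its transpose applies. ∎

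### 4.3. Invisible constants

We need a cutoff function whose differences annihilate the moments (4.2). It is a discrete version of the classical cutoff obtained by repeated convolution of box functions [5, §1.3]. With dyadic widths, its differences carry the Prouhet–Thue–Morse signs [13]. Write
$$\nabla b(i)=b(i-B)-b(i).$$

**Lemma 4.4.** *Let $W$ be a power of two with $\operatorname{dist}(i_*,W\mathbb Z)>6D$ and $\rho\ge8W$. Let $K\ge1$ satisfy $KB2^K\le D$. There is a function $b:\mathbb Z\to\mathbb R$, equal to $1$ for $|i-i_*|\le4D$, with the following property. For $0\le k\le K$, the function $\nabla^kb$ is supported in $|i-i_*|<W+6D$ and is orthogonal to all functions of binary degree at most $k$.*

*Proof.* Note that $W>12D$. Choose multiples $\alpha,\beta$ of $D$ with
$$i_*-6D<\alpha\le i_*-5D,\qquad i_*+4D<\beta\le i_*+5D.$$
Let $\pi_m=m^{-1}1_{[m]}$, and define
$$b_0=1_{[\alpha,\beta)}*\pi_{D/2}*\pi_{D/4}*\dots*\pi_{D/2^K},\qquad b(i)=b_0(i)-b_0(i-W).$$
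The function $b_0$ equals $1$ on $[\alpha+D,\beta)$ and is supported in $[\alpha,\beta+D)$. Thus $b=1$ on the required interval, and the assertions for $k=0$ hold.

For $1\le k\le K$, the generating function $\sum_i\nabla^kb(i)z^i$ equals
$$(1-z^W)(z^\beta-z^\alpha)\prod_{q=1}^{k-1}(z^{D/2^q}-1)\cdot\psi_k(z),$$
where $\psi_k$ is a constant multiple of
$$\Big(\frac{z^B-1}{z-1}\Big)^k\prod_{q=k}^K\frac{z^{D/2^q}-1}{z-1}.$$
The polynomial $\psi_k$ has degree less than
$$kB+D/2^{k-1}-D/2^K\le D/2^{k-1}.$$
So $\nabla^kb$ is a linear combination of alternating sums of point masses at
$$i=t+\sum_{q=1}^{k-1}e_qD/2^q+\gamma+e_0W.$$
In each sum, $0\le t<D/2^{k-1}$ is fixed. The signs alternate in $k+1$ binary choices, namely $e_0,\dots,e_{k-1}\in\{0,1\}$ and $\gamma\in\{\alpha,\beta\}$. All these points satisfy $|i-i_*|<W+6D$, and so they lie in $[N]$.

The hypothesis on $i_*$ gives $\lfloor\alpha/W\rfloor=\lfloor\beta/W\rfloor$. Hence each binary digit of $i$ depends on at most one of the $k+1$ choices. A product of at most $k$ digits is independent of some choice, so its alternating sum vanishes. ∎

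**Theorem 4.5.** *Suppose there are powers of two $D$ and $W$ with*
$$D\ge\frac{288M^2}{\log M},\qquad\operatorname{dist}(i_*,W\mathbb Z)>6D,\qquad\rho\ge8W.$$
*Then $\mathbf 1\in\mathcal A(Q)$.*

*Proof.* The assumptions of §4.2 hold, with $\Lambda\ge4W$. By Lemma 4.1 it suffices to show that $\sum_C\Psi^e=0$ for every relation and each $e$.

The column sums of $H^0$ are all equal, and they vanish at $x=D$. So $\sum_CH^0=0$, and likewise $\sum_CV^0=0$. The reflection $j\mapsto N-1-j$ exchanges $e=1$ with $e=-1$ and preserves the hypotheses. It remains to treat $e=1$.

Let $K=\lceil6M/B\rceil$. Since $B>D/(24M)$,
$$K<144M^2/D+1\le\tfrac12\log M+1.$$
Hence $KB2^K\le4^KB<4MB\le D$, and Lemma 4.4 provides a function $b$.

Let $w_0\in[3M,3M+B)$ be aligned. The aligned diagonals of $S^1$ are among $w_0-Bv$, $0\le v\le K$. Define two test functions,
$$a(x)=b(i_*+x-w_0),\qquad\tilde a(y,x)=\sum_{k=0}^K\binom{(w_0-x+y)/B}{k}\nabla^kb(i_*+y),$$
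where the binomial coefficient is regarded as a polynomial in its upper argument. The function $a$ is supported in $|x|<2W$, and $\tilde a$ in $|y|<2W$. By (4.1), the products $H^1a$ and $V^1\tilde a$ are supported in $Z$.

Since $H^1$ has equal column sums and $\sum_xa(x)=0$, we have $\sum_ZH^1a=0$. By (4.2) and Lemma 4.4, we also have $\sum_ZV^1\tilde a=0$. As $a=1$ on $C$, Lemma 4.3(2) gives
$$\sum_C\Psi^1=\sum_Z\Psi^1a=\sum_ZV^1(a-\tilde a).\tag{4.5}$$

We show that the last sum is zero. In the rows $|y|<D$, both test functions equal $1$ on the support of $V^1$. In the other rows, only the diagonals $|w|\le3M$ contribute. On an aligned diagonal $w=w_0-Bv$, Newton's formula gives
$$\tilde a=\sum_{k=0}^K\binom vk\nabla^kb(i)=b(i-Bv)=a.$$

On a diagonal $w$ that is not aligned, $V^1$ is constant for $D\le y<\Lambda$. Both test functions vanish at the points of that diagonal outside $Z$. Put
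$$\varphi(t)=\sum_{y\ge D}b(i_*+y-t).$$
Because $b=1$ near $i_*+D$, we have $\varphi(t)=\varphi(0)+t$ for $0\le t\le D$. Both $w_0-w$ and $KB$ lie in this range. Consequently
$$\sum_{y\ge D}a(y+w)=\varphi(0)+w_0-w=\sum_{y\ge D}\tilde a(y,y+w).$$
The second equality holds because the last sum is the Newton interpolant of $\varphi$ at $0,B,\dots,KB$, evaluated at $w_0-w$. So this half of the diagonal contributes zero to (4.5).

The half $y\le-D$ is treated in the same way, with $\varphi(t)=\varphi(0)-t$. Thus (4.5) vanishes. ∎

### 4.4. Dimension of the ambiguity

For somewhat smaller regions, no arithmetic condition on the center is needed.

**Theorem 4.6.** *If $k\ge9$ and $\rho\ge2^{k+14}M^2$, then $\dim\mathcal A(Q)\ge k(k-8)$.*

*Proof.* Let $D$ be the least power of two with $D\ge144M^2$. Then $\Lambda\ge2^{k+4}D$ and $B>6M$. So $S^1$ contains at most one aligned diagonal. The row sums of $V^1$ are equal, so Lemma 4.3(3) holds on that diagonal as well. Hence there are profiles $h_\pm$, supported in $|w|\le3M$, with
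$$V^1(y,y+w)=h_\pm(w)\qquad(D\le\pm y<\Lambda).$$
By reflection, $V^{-1}$ has two profiles of the same kind.

To each relation, associate the moments $\sum_wh(w)w^q$, $0\le q<2k$, of its four profiles. These are $8k$ linear functions of the relation. We claim that if they all vanish, then $\sum_Q\Psi p=0$ for every $p\in\mathcal P_k$.

Assume that they vanish. For $q<k$, consider the row moments $\sum_xV^e(y,x)x^q$ and the column moments $\sum_yH^e(y,x)y^q$. By Lemma 4.3 and the assumption, they vanish in all rows, respectively columns, whose distance from the center lies in $[2D,\Lambda/2]$. By (4.2), they have binary degree less than $k$.

Take a row or column index at distance less than $2D$ from the center, and vary its $k$ digits of weights $4D,8D,\dots,2^{k+1}D$. The other $2^k-1$ indices so obtained lie at distance between $2D$ and $\Lambda/2$. The alternating sum of a moment over all $2^k$ indices is zero. So the moment vanishes at the original index too. It follows that, for $p\in\mathcal P_k$,
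$$\sum_{|y|\le2D}\sum_xV^ep=0,\qquad\sum_{|x|\le2D}\sum_yH^ep=0.\tag{4.6}$$

For $e=0$ this gives $\sum_C\Psi^0p=0$. For $e=1$, Lemma 4.3(2) and (4.6) give
$$\sum_C\Psi^1p=\sum_Z\big(1_{|x|\le2D}-1_{|y|\le2D}\big)V^1p.$$
Choose a polynomial $P(y,w)$ of total degree less than $2k$ with
$$P(y,w)-P(y-1,w)=p(y,y+w).$$
The rows $y>0$ contribute
$$\sum_wh_+(w)\big(P(2D-w,w)-P(2D,w)\big).$$
This is zero, because the moments of $h_+$ vanish. The rows $y<0$ contribute zero in the same way, and the case $e=-1$ follows by reflection. This proves the claim.

The relations therefore induce a space of at most $8k$ independent functionals on $\mathcal P_k$. By Lemma 4.1, their common kernel restricts into $\mathcal A(Q)$, and it has dimension at least $k^2-8k$. Restriction to $Q$ is injective on $\mathcal P_k$, since $k<n\le M$. ∎

### 4.5. The threshold

**Theorem 4.7 (Interior problem for the ADRT).** *Let $N=2^n$ with $n\ge2$. Let $Q\subset\Omega$ be a square of side $2M+1$ with $M\ge n$, centered at distance $\rho$ from the boundary.*

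1. *If $M\ge\frac32\sqrt{N\log N}$, then $\mathcal A(Q)=\mathcal A^+(Q)=\{0\}$.*
2. *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $N$. For all but at most $\eta N^2$ centers, $\mathbf 1\in\mathcal A(Q)$ whenever $M\le c\sqrt{N\log N}$.*
3. *If $M\le\frac32\sqrt{N\log N}$, then $\mathcal A(Q)$ consists of polynomials, and*
$$\log\frac{\rho}{M^2}-23\ \le\ \sqrt{\dim\mathcal A(Q)}\ \le\ \log\frac N{M^2}+2\log\log N+9.$$

*Proof.* Item 1 is Theorem 3.3. The upper bound in item 3 follows from Theorem 3.4. For the lower bound, apply Theorem 4.6 with $k=\lfloor\log(\rho/M^2)\rfloor-14$; there is nothing to prove if $k\le8$.

For item 2, choose $q$ and $q'$, depending only on $\eta$, so that
$$W=2^{-q}N\le\eta N/64,\qquad D=2^{-q'}N\le\eta W/26.$$
For large $N$ these are integers. At most $32WN\le\eta N^2/2$ centers have $\rho<8W$. At most $13DN^2/W\le\eta N^2/2$ centers have $\operatorname{dist}(i_*,W\mathbb Z)\le6D$.

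The function $M^2/\log M$ increases for $M\ge2$. Treating $M\le\sqrt N$ and $M>\sqrt N$ separately, we find that $M\le c\sqrt{Nn}$ implies
$$\frac{288M^2}{\log M}\le576\max\{c^2,1/n\}\,N.$$
This is at most $D$ when $c$ is small and $N$ is large. Theorem 4.5 then applies at every remaining center. ∎

The conclusion of item 2 passes to smaller concentric squares, so the restriction $M\ge n$ is immaterial there. If $M\asymp N^\alpha$ with $0<\alpha<1/2$ and $\rho\asymp N$, item 3 gives
$$\dim\mathcal A(Q)=\big((1-2\alpha)^2+o(1)\big)\log^2N.$$

**Remark 4.8.** Item 2 fails at the middle of the image. Add the lines with parameters $(h,s)=(1,N-2)$ in $\mathcal H^+$ and $(0,N-2)$ in $\mathcal V^+$, and subtract the exact diagonals $i=j$ and $i=j+1$. Within $\Omega$, only the pixel $(N/2,N/2-1)$ remains. Thus four line sums determine that pixel, and $\mathbf 1\notin\mathcal A(Q)$ whenever $Q$ contains the four middle pixels.

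For such a region and large $N$, item 3 still gives non-uniqueness when $n\le M\le c\sqrt N$, with $c$ a small absolute constant. We have not determined the exact order of the threshold at this position.

## References

[1] M. L. Brady, *A fast discrete approximation algorithm for the Radon transform*, SIAM J. Comput., 27 (1998), pp. 107–119.

[2] A. Faridani, E. L. Ritman, and K. T. Smith, *Local tomography*, SIAM J. Appl. Math., 52 (1992), pp. 459–484.

[3] W. Götz and H. Druckmüller, *A fast digital Radon transform: an efficient means for evaluating the Hough transform*, Pattern Recognition, 29 (1996), pp. 711–718.

[4] C. Hägg, *An ellipse criterion for exact nonuniqueness in the planar interior Radon problem*, arXiv:2608.29442, 2026.

[5] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[6] S. Karpenko and E. Ershov, *Analysis of properties of dyadic patterns for the fast Hough transform*, Probl. Inf. Transm., 57 (2021), pp. 292–300.

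[7] E. Klann, E. T. Quinto, and R. Ramlau, *Wavelet methods for a weighted sparsity penalty for region of interest tomography*, Inverse Problems, 31 (2015), 025001.

[8] H. Kudo, M. Courdurier, F. Noo, and M. Defrise, *Tiny a priori knowledge solves the interior problem in computed tomography*, Phys. Med. Biol., 53 (2008), pp. 2207–2231.

[9] W. Li, K. Otness, K. Ren, and D. Rim, *An explicit spectral decomposition of the ADRT*, preprint, 2024.

[10] W. Li, K. Ren, and D. Rim, *A range characterization of the single-quadrant ADRT*, Math. Comp., 92 (2023), pp. 283–306; arXiv:2010.05360.

[11] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[12] P. Maass, *The interior Radon transform*, SIAM J. Appl. Math., 52 (1992), pp. 710–724.

[13] E. Prouhet, *Mémoire sur quelques relations entre les puissances des nombres*, C. R. Acad. Sci. Paris, 33 (1851), p. 225.

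[14] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[15] W. H. Press, *Discrete Radon transform has an exact, fast inverse and generalizes to operations other than sums along lines*, Proc. Natl. Acad. Sci. USA, 103 (2006), pp. 19249–19254.

[16] D. Rim, *Exact and fast inversion of the approximate discrete Radon transform from partial data*, Appl. Math. Lett., 102 (2020), 106159.

[17] D. Rim, *Explicit oblique inverses of the approximate discrete Radon transform*, arXiv:2610.23363, 2026.

[18] J. Yang, H. Yu, M. Jiang, and G. Wang, *High-order total variation minimization for interior tomography*, Inverse Problems, 26 (2010), 035013.
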